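\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ps}{p_{\mathrm{succ}}}
\newcommand{\Qs}{Q_{\mathrm{sub}}}
\newcommand{\Cs}{C_{\mathrm{sub}}}
\DeclareMathOperator{\Tr}{Tr}

\title{The rate of good subcodes of an arbitrary quantum code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum code whose rate exceeds the capacity of a channel is unreliable,
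but some of its subspaces may be reliable codes. We determine how much can
always be salvaged in this way. For every finite-dimensional memoryless
channel, the optimal subcode rate that can be guaranteed in all codes of
rate $R$ is the regularized \emph{minimum} of the coherent information over
inputs of entropy at least $R$ per channel use, or zero if that minimum is
negative. Below this rate, almost all subcodes of every such code have
exponentially small error. Above it, there are codes of asymptotic rate $R$
inside which every scheme has error tending to one, even if it only has to
carry classical messages. For the $d$-dimensional erasure channel with
erasure probability $p\le 1/2$, the guaranteed rate is
$\frac{1-2p}{1-p}\max\{R-p\log d,0\}$. For Pauli channels and codes of
asymptotically full rate, it is the hashing bound. As a side result, we
obtain a single-letter formula for generalized dephasing channels.
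\end{abstract}

\section{Introduction}

The quantum capacity of a channel is the regularized maximum of its coherent
information \cite{L97,S02,D05}. Codes that achieve it can be found by fixing
a suitable typical subspace of the inputs and drawing a smaller subspace from
it at random \cite{K07}. A basic example is the erasure channel
\begin{equation}
  \cN_p(\rho)=(1-p)\rho+p\ket{e}\bra{e}
\end{equation}
on a $d$-dimensional input, where $\ket e$ is orthogonal to the input space.
Its complementary channel is $\cN_{1-p}$, its quantum capacity is
$(1-2p)\log d$ for $p\le1/2$, and its classical capacity is $(1-p)\log d$
\cite{BDS97}.

It took much longer to understand codes above capacity. Following the
``pretty strong'' converse of Morgan and Winter \cite{MW14}, Wilde and Winter
\cite{WW14} showed that the fidelity of almost all such codes for the erasure
channel tends to zero. Kondra et al.\ \cite{KBKBW26} proved this for all
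codes and all degradable or antidegradable channels. Cheng and Tomamichel
\cite{CT26} and Beigi and Tomamichel \cite{BT26} then proved it for all
finite-dimensional channels.

The random codes considered in \cite{WW14} are bad, but they are easily
repaired: a random subcode of a random code is again a random code, so it
becomes reliable once its rate is below capacity. We ask what happens to this
property in the passage from almost all codes to all codes. \emph{Given an
arbitrary subspace of dimension $2^{nR}$ of the inputs to $n$ channel uses,
how large a reliable code must it contain?}

Questions of this kind have a classical history. Ahlswede and Dueck
\cite{AD76} proved that a code with maximal error bounded away from one has a
reliable subcode of nearly the same rate. K\"orner and Marton \cite{KM77}
related the images of an arbitrary set of input strings to entropies. For
classical-quantum channels, Winter \cite{W99} constructed codes inside any
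set of strings of non-negligible product measure. For subspaces, Knill,
Laflamme, and Viola \cite{KLV00} showed that a large enough dimension
guarantees an exact code against a given space of errors. The best guarantee
for the erasure channel that we can extract from earlier work comes from the
decoupling theorem \cite{DBWR14} and dimension counting. The environment
holds about $pn$ qudits, each of which costs at most $2\log d$ qubits of
message, and this leaves a rate of $R-2p\log d$.

In this paper we answer the question for every finite-dimensional memoryless
channel. Let $J(R)$ be the regularized minimum of the coherent information
over inputs with entropy at least $R$ per channel use. We prove the
following.
\begin{enumerate}
\item (Achievability) If $0<r<J(R)$, then in \emph{every} code of rate $R$,
almost all subcodes of rate $r$ have exponentially small error.
\item (Strong converse) If $r>\max\{J(R),0\}$, then there are codes of
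asymptotic rate $R$ inside which \emph{every} scheme of rate $r$, for quantum
or for classical messages, has error tending to one.
\end{enumerate}
For the erasure channel with $p\le1/2$, the resulting rate is
\begin{equation}\label{eq:intro}
  \frac{1-2p}{1-p}\,\max\{R-p\log d,\,0\}.
\end{equation}
For instance, every subspace of $n$ qudits of dimension at least $d^{n/2}$
contains a reliable code of positive rate for each fixed $p<1/2$, whereas
dimension counting gives this only for $p<1/4$. For Pauli channels, the case
of full rate gives the hashing bound an exact operational meaning. It is the
rate, of bits and of qubits alike, that survives every restriction of the
inputs to a subspace of asymptotically full rate.

Achievability is the more delicate half. An arbitrary subspace has no
typicality properties, and it can have large coherent information while
containing no reliable code (Remark~\ref{rem:example}). We show that the
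entropy inequality defining $J$ nevertheless holds with overwhelming
probability, and not only on average. The tool is the low-degree
approximation of the projector onto the Stinespring image due to Beigi and
Tomamichel \cite{BT26}, which followed the use of polynomial approximation in
\cite{KBKBW26}. The strategy of reweighting the output state and then
returning it to the Stinespring image appears in \cite{CT26}. Those papers
rule out deviations above the maximum coherent information. Here we rule out
deviations below the constrained minimum, which requires retaining the input
entropy. Our converse combines an estimate for random inputs, along the lines
sketched in the conclusion of \cite{WW14}, with Milman's proof of Dvoretzky's
theorem. The latter was used in \cite{HLW06,ASW10} to find subspaces that
contain only highly entangled states.

Section~\ref{sec:codes} defines the coding problem.
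Section~\ref{sec:J} introduces $J$, states the capacity theorem, and derives
\eqref{eq:intro} from it. Sections~\ref{sec:direct} and~\ref{sec:converse}
prove the two halves of the theorem, and the conclusion lists some open
questions. The appendix gives single-letter formulas for further cases,
including generalized dephasing channels.

\section{Codes inside a code}\label{sec:codes}

Throughout, $\cN$ is a channel from $A$ to $B$ with Stinespring isometry
$V:A\to B\otimes E$ and complementary channel $\cN^c$. All systems are finite
dimensional, $d=|A|\ge2$, and $\pi=I/d$. Logarithms are binary, $H$ is the
von Neumann entropy, $h$ is the binary entropy, and $x^+=\max\{x,0\}$.

A \emph{code} is any nonzero subspace $\cC\subseteq A^{\otimes n}$. An
entanglement generation scheme of size $M$ \emph{inside} $\cC$ consists of a
unit vector $\phi\in\mathbb{C}^M\otimes\cC$ and a decoding channel
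$\mathcal D$ from $B^n$ to $\mathbb{C}^M$. Its fidelity is
\begin{equation}
  \bra{\Phi}\omega\ket{\Phi},\qquad
  \omega=(\mathrm{id}\otimes\mathcal D\circ\cN^{\otimes n})(\ket\phi\bra\phi),
  \qquad \ket\Phi=\frac1{\sqrt M}\sum_{i=1}^M\ket{ii}.
\end{equation}
Let $F(\cC,M)$ be the largest fidelity of such a scheme. A \emph{subcode} is
a subspace $\cC'\subseteq\cC$. Its entanglement fidelity $F_e(\cC')$ is the
fidelity obtained with the best decoder when $M=\dim\cC'$ and $\phi$ is
maximally entangled with $\cC'$. Thus $F_e(\cC')\le F(\cC,M)$.

For classical messages we put
\begin{equation}
  \ps(\cC,M)=\max\frac1M\sum_{m=1}^M
  \Tr\{\Lambda_m\,\cN^{\otimes n}(\ket{x_m}\bra{x_m})\},
\end{equation}
where the maximum is over unit vectors $x_m\in\cC$ and POVMs $\{\Lambda_m\}$.
By linearity, mixed inputs supported in $\cC$ do not help in either task.

\begin{lemma}\label{lem:FP}
$F(\cC,M)\le\ps(\cC,M)$.
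\end{lemma}

\begin{proof}
Write $\ket\phi=\sum_i\sqrt{q_i}\ket i\ket{x_i}$ with unit vectors
$x_i\in\cC$, and let
$s_i=\bra i\mathcal D(\cN^{\otimes n}(\ket{x_i}\bra{x_i}))\ket i$. Then
$\bra{ii}\omega\ket{ii}=q_is_i$. Positivity of $\omega$ and the
Cauchy--Schwarz inequality give
\[
  \bra\Phi\omega\ket\Phi\le\frac1M\Big(\sum_i\sqrt{q_is_i}\Big)^2
  \le\frac1M\sum_is_i\le\ps(\cC,M).\qedhere
\]
\end{proof}

\begin{definition}
Let $0<R\le\log d$. The \emph{quantum subcode capacity} $\Qs(R)$ is the
supremum of all $r\ge0$ such that $F(\cC_n,\lceil2^{nr}\rceil)\to1$ for every
sequence of codes $\cC_n\subseteq A^{\otimes n}$ with
$\liminf_n\frac1n\log\dim\cC_n\ge R$. The \emph{classical subcode capacity}
$\Cs(R)$ is defined in the same way with $\ps$ in place of $F$.
\end{definition}

\section{Minimum coherent information}\label{sec:J}

The coherent information is $I_c(\rho,\cN)=H(\cN(\rho))-H(\cN^c(\rho))$. For
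$0\le R\le\log d$, define
\begin{equation}\label{eq:J}
  J_n(R)=\frac1n\min\{I_c(\rho,\cN^{\otimes n}):H(\rho)\ge nR\},
  \qquad J(R)=\inf_nJ_n(R).
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every finite-dimensional channel and every $0<R\le\log d$,
\[
  \Qs(R)=\Cs(R)=J(R)^+.
\]
\end{theorem}

The proof is completed at the end of Section~\ref{sec:converse}. We first
collect the properties of $J$. Let $C(\cN^c)$ be the classical capacity of
the complementary channel, and put
\begin{equation}\label{eq:g}
  I(\sigma,\cN^c)=H(\sigma)-I_c(\sigma,\cN),\qquad
  g(R)=\max\{I(\sigma,\cN^c):H(\sigma)\ge R\},
\end{equation}
where $\sigma$ ranges over states of a single input. The quantity
$I(\sigma,\cN^c)$ is the quantum mutual information of $\cN^c$. It is concave
in the input and subadditive over channel uses \cite{AC97}.

\begin{lemma}\label{lem:J}
The function $J$ has the following properties.
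\begin{enumerate}
\item[(i)] $R-g(R)\le J(R)\le R$, and $J(\log d)=I_c(\pi,\cN)$.
\item[(ii)] $J$ is nondecreasing, convex, and continuous on $[0,\log d]$.
\item[(iii)] $J(R)\le0$ whenever $R\le C(\cN^c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $H(\rho)\ge nR$, and let $\sigma$ be the average of the $n$
single-site marginals of $\rho$. Subadditivity and concavity give
$H(\sigma)\ge R$ and
$I(\rho,(\cN^c)^{\otimes n})\le nI(\sigma,\cN^c)\le ng(R)$. This proves the
lower bound. For the upper bound, apply $I_c(\sigma,\cN)\le H(\sigma)$ to a
state of entropy exactly $R$. Finally, $\pi^{\otimes n}$ is the only state of
entropy $n\log d$.

(ii) Monotonicity is immediate. Tensor products show that $nJ_n(R)$ is
subadditive in $n$, so that $J=\lim_nJ_n$, and that
$J_{2n}(\frac{R+R'}2)\le\frac12(J_n(R)+J_n(R'))$. Hence $J$ is midpoint
convex and, being monotone, convex. A nondecreasing convex function is
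continuous except possibly at the right endpoint. As $R\to\log d$, the states
allowed in \eqref{eq:g} converge to $\pi$, so $R-g(R)\to I_c(\pi,\cN)$.
Continuity at $\log d$ follows from (i).

(iii) A pure input gives $J(0)\le0$. Let $R<R'<C(\cN^c)$. Take classical
codes for $\cN^c$ with $\lceil2^{nR'}\rceil$ pure codewords and vanishing
error, and let $\rho$ be the uniform mixture of the codewords. Let $\chi_B$
and $\chi_E$ be the Holevo informations of this ensemble at the two outputs.
We have $\chi_B\le nR'+1$, while the Holevo bound and Fano's inequality give
$H(\rho)\ge\chi_E\ge nR'-o(n)$. The two outputs of a pure codeword have equal
entropy, so $I_c(\rho,\cN^{\otimes n})=\chi_B-\chi_E\le o(n)$. Thus
$J(R)\le0$, and continuity covers $R=C(\cN^c)$.
\end{proof}

\subsection{Application to the quantum erasure channel}

\begin{proposition}\label{prop:erasure}
For the erasure channel $\cN_p$ with $0\le p\le1/2$,
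\[
  J(R)^+=\frac{1-2p}{1-p}\,(R-p\log d)^+ .
\]
For $p\ge1/2$, we have $J(R)^+=0$.
\end{proposition}

\begin{proof}
For $p\ge1/2$, monotonicity gives $J(R)\le J(\log d)=(1-2p)\log d\le0$. Let
$p\le1/2$ and put $\lambda=(1-2p)/(1-p)\in[0,1]$.

For a state $\rho$ of $n$ qudits and $T\subseteq\{1,\dots,n\}$, write $H(T)$
for the entropy of the marginal on $T$. Let $u(q)=\EE H(T)$, where $T$
contains each site independently with probability $q$. The erasure pattern
contributes $nh(p)$ to the entropy of each output, so
\[
  I_c(\rho,\cN_p^{\otimes n})=u(1-p)-u(p).
\]
The function $u$ is concave, a standard consequence of strong subadditivity:
\[
  u''(q)=\sum_{i\ne j}\EE\big[H(T\cup\{i,j\})-H(T\cup\{i\})
  -H(T\cup\{j\})+H(T)\big]\le0,
\]
where in each term $T$ is drawn from the sites other than $i$ and $j$. Since
$1-p=\lambda\cdot1+(1-\lambda)p$, concavity gives
\begin{equation}\label{eq:erasure-ineq}
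  I_c(\rho,\cN_p^{\otimes n})\ge\lambda\,(u(1)-u(p))
  \ge\lambda\,(H(\rho)-np\log d).
\end{equation}
Hence $J(R)\ge\lambda(R-p\log d)$.

In the other direction, $C(\cN_p^c)=p\log d$, so $J(R)\le0$ for
$R\le p\log d$ by Lemma~\ref{lem:J}(iii). On the interval
$[p\log d,\log d]$, convexity and $J(\log d)=(1-2p)\log d$ give
$J(R)\le\lambda(R-p\log d)$.
\end{proof}

\begin{remark}
The proof identifies asymptotically minimizing states for $R\ge p\log d$. On
some of the sites, use a classical code that the environment can just decode,
and leave the other sites maximally mixed. A single channel use gives
$J_1(R)=(1-2p)R$, which is strictly larger than $J(R)$ for $0<p<1/2$ and
$0<R<\log d$. The regularization in \eqref{eq:J} is therefore needed even for
degradable channels.
\end{remark}

\section{Achievability for almost all subcodes}\label{sec:direct}

In this section we prove the following.

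\begin{theorem}\label{thm:direct}
Let $0<R\le\log d$ and $0<r<J(R)$. There is $c>0$ such that the following
holds for all sufficiently large $n$. If $\cC\subseteq A^{\otimes n}$ is any
subspace of dimension at least $2^{n(R-c)}$, and $\cC'\subseteq\cC$ is a
Haar-random subspace of dimension $\lceil2^{nr}\rceil$, then
\[
  \EE\,F_e(\cC')\ge1-2^{-cn}.
\]
\end{theorem}

By Markov's inequality, all but a fraction $2^{-cn/2}$ of these subcodes have
fidelity at least $1-2^{-cn/2}$.

\begin{remark}\label{rem:example}
It is not enough to know that the maximally mixed state on $\cC$ has large
coherent information. Consider the qubit erasure channel with $0<p<1/2$, and
let $0<R<\min\{p,1-2p\}$. Let $W_0$ encode a reliable quantum code of rate
$R$. Let $W_1$ map basis states to the words of a binary linear code of the
same size and length that the environment can decode reliably. Take $\cC$ to
be the range of
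\[
  \big(W_0\otimes\ket{0\cdots0}+W_1\otimes\ket{1\cdots1}\big)/\sqrt2,
\]
where the flag occupies $\lceil\sqrt n\rceil$ of the $n$ sites. With
probability tending to one, both parties see the flag, and on the second
branch the erased bits determine the codeword. That branch then carries no
entanglement. The coherent information is $nR/2+o(n)$, but
$F(\cC,M)\le\frac12+\frac1{2M}+o(1)$. Accordingly, our proof will apply the
definition of $J$ to states that need not be supported in $\cC$.
\end{remark}

For a vector $\xi$, not necessarily normalized, we write $\xi_X$ for the
marginal of $\ket\xi\bra\xi$ on a system $X$. We use two elementary facts.
\begin{enumerate}
\item[(F1)] Applying a contraction to the systems other than $X$ can only
decrease $\xi_X$ in the operator order.
\item[(F2)] The number $\|\xi_X\|_\infty^{1/2}$ is the operator norm of
$\xi$, viewed as a matrix between $X$ and the remaining systems. It therefore
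obeys the triangle inequality in $\xi$, and it does not increase when
contractions are applied to the two sides.
\end{enumerate}

\subsection{Approximating the Stinespring projector}

Let $\Pi=(VV^\dagger)^{\otimes n}$. The next lemma is a form of the
approximation used by Beigi and Tomamichel \cite{BT26}, and the polynomial
behind it goes back to \cite{KLS96,BCWZ99}. We include a proof of the
statement that we need.

\begin{lemma}\label{lem:approx}
For every $\kappa>0$ there is $\beta>0$ such that, for all sufficiently large
$n$, there is an operator $\Pi'=\sum_{a=1}^LX_a\otimes Y_a$ with
\[
  \|\Pi-\Pi'\|_\infty\le2^{-\beta n},\qquad L\le2^{\kappa n},
\]
where the $X_a$ and $Y_a$ are contractions on $B^n$ and $E^n$, respectively.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1/4)$ with $h(2\theta)+4\theta\log(|B||E|)\le\kappa$.
Then choose $\nu\in(0,\theta)$ with $h(\nu)<\theta\sqrt\nu$, which is
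possible because $h(\nu)/\sqrt\nu\to0$ as $\nu\to0$. Put
$s=\lfloor\nu n\rfloor$ and $t=\lfloor\theta n\rfloor$, and define
\[
  q(x)=\frac{T_t(1+\nu-x/n)}{T_t(1+\nu)}\prod_{i=1}^s\Big(1-\frac xi\Big),
\]
where $T_t$ is the Chebyshev polynomial of degree $t$. Then $q(0)=1$ and
$q(1)=\dots=q(s)=0$. For an integer $s<x\le n$, the numerator has modulus at
most one, and the product has modulus $\binom{x-1}s\le2^{nh(\nu)}$. Also
$T_t(1+\nu)\ge\frac12(1+\sqrt\nu)^t\ge2^{t\sqrt\nu-1}$. Hence
\[
  |q(x)|\le4\cdot2^{-n(\theta\sqrt\nu-h(\nu))}\le2^{-\beta n}
\]
for large $n$, where $\beta=\frac12(\theta\sqrt\nu-h(\nu))$.

The operator $N=\sum_{i=1}^n(I-VV^\dagger)_{B_iE_i}$ has spectrum in
$\{0,\dots,n\}$, and $\Pi$ projects onto its kernel. So $\Pi'=q(N)$ satisfies
$\|\Pi-\Pi'\|_\infty\le2^{-\beta n}$ and $\|\Pi'\|_\infty\le1$. Expand $\Pi'$
in tensor products of Heisenberg--Weyl unitaries on the systems $B_i$ and
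$E_i$. Every coefficient has modulus at most one. Since
$\deg q\le2\theta n$, only terms acting on at most $2\theta n$ of the pairs
$B_iE_i$ occur. There are at most
$2^{nh(2\theta)}(|B||E|)^{4\theta n}\le2^{\kappa n}$ such terms.
\end{proof}

\subsection{From an entropy inequality to a tail bound}

Let $\cC$ have dimension $K$. Take a maximally entangled state between a
$K$-dimensional reference $S$ and $\cC$, apply $V^{\otimes n}$, and call the
result $\psi\in S\otimes B^n\otimes E^n$. For integers $j,k\ge0$, let $P_j$
be the spectral projector of $\psi_{B^n}$ for the interval
$(2^{-j-1},2^{-j}]$, and let $Q_k$ be that of $\psi_{E^n}$ for
$(2^{-k-1},2^{-k}]$. The numbers
\begin{equation}
  w_{jk}=\|(P_j\otimes Q_k)\psi\|^2
\end{equation}
form a probability distribution. The mean of $j-k$ is within one of the
coherent information, so it is at least $nJ(R)-1$ when $K\ge2^{nR}$. The next
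proposition shows that substantially smaller values are exponentially
unlikely, uniformly in $\cC$.

\begin{proposition}\label{prop:tail}
Let $0<R\le\log d$ and $\delta>0$. There is $\gamma>0$ such that, for all
sufficiently large $n$ and every code of dimension $K\ge2^{n(R-\gamma)}$,
\[
  j-k\le n(J(R)-\delta)\quad\Longrightarrow\quad w_{jk}\le2^{-\gamma n}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:approx} with $\kappa=\delta/6$. By continuity of $J$, we
can choose $0<\gamma\le\min\{\beta/2,R/3\}$ with
\begin{equation}\label{eq:gamma}
  J(R-3\gamma)-2\gamma\ge J(R)-\delta/4.
\end{equation}
Suppose that $w_{jk}>2^{-\gamma n}$, and define
\[
  \xi=(P_j\otimes Q_k)\psi,\qquad\zeta=\Pi\xi,\qquad\zeta'=\Pi'\xi.
\]
Since $\Pi\psi=\psi$, we have
$\langle\psi|\zeta\rangle=\langle\psi|\xi\rangle=w_{jk}$. Together with
$\|\zeta-\zeta'\|\le2^{-\beta n}$, this gives, for large $n$,
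\begin{equation}\label{eq:norms}
  \|\zeta\|\ge2^{-\gamma n},\qquad\|\zeta'\|\ge2^{-\gamma n-1},\qquad
  \|\hat\zeta-\hat\zeta'\|\le\frac{2\|\zeta-\zeta'\|}{\|\zeta\|}
  \le2^{1-\beta n/2},
\end{equation}
where a hat denotes normalization. We estimate $H(B^n)-H(E^n)$ from below in
the state $\hat\zeta$ and from above in the state $\hat\zeta'$.

By (F1), $\zeta_S\le\psi_S=I/K$. Hence $\hat\zeta_S\le2^{2\gamma n}I/K$, and
so $H(S)_{\hat\zeta}\ge n(R-3\gamma)$. Since $\hat\zeta$ lies in the range of
$\Pi$, it is the image under $V^{\otimes n}$ of a pure state on $SA^n$. The
marginal of that state on $A^n$ has entropy $H(S)_{\hat\zeta}$. The
definition of $J$ therefore gives
\begin{equation}\label{eq:lower}
  H(B^n)_{\hat\zeta}-H(E^n)_{\hat\zeta}\ge nJ(R-3\gamma).
\end{equation}

Now write $\zeta'=\sum_a(X_a\otimes Y_a)\xi$. The marginal $\zeta'_{B^n}$ is
supported on the sum of the ranges of the operators $X_aP_j$, each of which
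has rank at most $2^{j+1}$. Thus
\begin{equation}\label{eq:HB}
  H(B^n)_{\hat\zeta'}\le j+1+\kappa n.
\end{equation}
By (F1), $\xi_{E^n}\le Q_k\psi_{E^n}Q_k\le2^{-k}I$. By (F2), it follows that
$\|\zeta'_{E^n}\|_\infty\le L^22^{-k}$. Normalizing with \eqref{eq:norms}, we
obtain
\begin{equation}\label{eq:HE}
  H(E^n)_{\hat\zeta'}\ge-\log\|\hat\zeta'_{E^n}\|_\infty
  \ge k-2\kappa n-2\gamma n-2.
\end{equation}

By \eqref{eq:norms} and Fannes' inequality, the values of $H(B^n)-H(E^n)$ in
the two states differ by $O(n2^{-\beta n/2})$, which is at most one for large
$n$. Combining \eqref{eq:lower}--\eqref{eq:HE} and then using
\eqref{eq:gamma} gives
\[
  j-k\ge n\big(J(R-3\gamma)-2\gamma-3\kappa\big)-4
  \ge n\big(J(R)-\tfrac34\delta\big)-4.
\]
For large $n$ this exceeds $n(J(R)-\delta)$. None of the conditions on $n$
depends on $\cC$, $j$, or $k$.
\end{proof}

\subsection{Random subcodes}

We use the one-shot decoupling theorem \cite[Theorem~3.1]{DBWR14}. Recall
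that $H_{\min}(X|Y)_\rho$ is the largest $a$ such that
$\rho_{XY}\le2^{-a}I_X\otimes\sigma_Y$ for some state $\sigma_Y$. Its
smoothed version $H^\eta_{\min}$ is the maximum over subnormalized states
within purified distance $\eta$. The theorem states that for a channel
$\mathcal M$ from $X$ to $Z$ with normalized Choi state $\tau_{XZ}$, a state
$\rho_{XY}$, a Haar-random unitary $U$ on $X$, and $\eta>0$,
\begin{equation}\label{eq:decoupling}
  \EE\big\|\mathcal M(U\rho_{XY}U^\dagger)-\tau_Z\otimes\rho_Y\big\|_1
  \le2^{-\frac12H^\eta_{\min}(X|Y)_\rho-\frac12H^\eta_{\min}(X|Z)_\tau}+12\eta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Put $\delta=(J(R)-r)/2$, $\Delta=n(J(R)-\delta)=n(r+\delta)$, and
$M=\lceil2^{nr}\rceil$. Take $\gamma$ from Proposition~\ref{prop:tail}. Since
$r<J(R)\le R$, we may require $c<\min\{\gamma,R-r\}$. Then the proposition
applies to $\cC$, and $M\le\dim\cC$ for large $n$.

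Let $\ell=\lceil n\log(2|B||E|)\rceil$ and define the projectors
\[
  G_k=\sum_{j>k+\Delta}P_j\otimes Q_k,\qquad G=\sum_{k=0}^{\ell-1}G_k.
\]
The total weight of the pairs with $j\ge\ell$ is at most
$|B|^n2^{-\ell}\le2^{-n}$, and likewise for $k\ge\ell$. Hence
Proposition~\ref{prop:tail} gives
\[
  1-\bra\psi G\ket\psi\le\varepsilon_n,\qquad
  \varepsilon_n=2^{1-n}+\ell^22^{-\gamma n}.
\]
The purified distance between $\psi$ and $G\psi$ is therefore at most
$\eta=\sqrt{2\varepsilon_n}$.

The marginals $(G_k\psi)_{SE^n}$ and $(G_k\psi)_{B^n}$ have the same norm,
which is at most $2^{-k-\Delta}$ by (F1). The first of them is supported in
the range of $I_S\otimes Q_k$. Using the Cauchy--Schwarz inequality for a sum
of $\ell$ vectors, and then $\sum_k2^{-k}Q_k\le2\psi_{E^n}$, we find
\[
  (G\psi)_{SE^n}\le\ell\sum_{k<\ell}(G_k\psi)_{SE^n}
  \le\ell\,2^{-\Delta}I_S\otimes\sum_{k<\ell}2^{-k}Q_k
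  \le2\ell\,2^{-\Delta}I_S\otimes\psi_{E^n}.
\]
Thus $H^\eta_{\min}(S|E^n)_\psi\ge\Delta-\log(2\ell)$.

Apply \eqref{eq:decoupling} with $X=\cC$, and with $\mathcal M$ the
restriction of $(\cN^c)^{\otimes n}$ to $\cC$. Its Choi state is
$\psi_{SE^n}$. Let $\rho_{XY}$ be maximally entangled between
$Y=\mathbb{C}^M$ and a fixed $M$-dimensional subspace of $\cC$, so that
$H^\eta_{\min}(X|Y)_\rho\ge-\log M$. The unitary $U$ maps this subspace to a
Haar-random subcode $\cC'$. If the trace norm in \eqref{eq:decoupling} equals
$t$, then Uhlmann's theorem provides a decoder of fidelity at least
$(1-t/2)^2\ge1-t$. Consequently
\[
  1-\EE\,F_e(\cC')\le\sqrt{2\ell M2^{-\Delta}}+12\eta
  \le2\sqrt\ell\,2^{-n\delta/2}+12\sqrt{2\varepsilon_n}.
\]
For small enough $c>0$, this is at most $2^{-cn}$ for all large $n$.
\end{proof}

\section{Strong converse for all subcodes}\label{sec:converse}

We now construct codes inside which nothing does better than a random
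subcode. Below, $C_0$ denotes a universal constant.

\begin{theorem}\label{thm:converse}
Let $0<R\le\log d$ and $r>J(R)^+$. There is $c>0$ such that the following
holds for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] If $R<\log d$, there is a code $\cC\subseteq A^{\otimes n}$ of
dimension $\lceil2^{nR}\rceil$ with $\ps(\cC,M)\le2^{-cn}$ for all
$M\ge2^{nr}$.
\item[(b)] If $R=\log d$, then a Haar-random subspace
$\cC\subseteq A^{\otimes n}$ of any given dimension $K$ satisfies, with
probability at least $1-4e^{-K}$,
\[
  \ps(\cC,M)\le C_0K/d^n+2^{-cn}\qquad\text{for all }M\ge2^{nr}.
\]
\end{enumerate}
The same bounds hold for $F(\cC,M)$.
\end{theorem}

We begin with a statement about a single use of an arbitrary channel. It
relies on two standard results. L\'evy's lemma (see \cite{AS17}) states that
a $1$-Lipschitz function $f$ of a uniformly random unit vector in
$\mathbb{C}^D$ satisfies
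\begin{equation}\label{eq:levy}
  \Pr\{f>\EE f+t\}\le2e^{-c_0Dt^2}
\end{equation}
with a universal $c_0>0$. The bound for Gaussian matrix series
\cite[Theorem~4.1.1]{T15} states that a linear combination $Z$ of fixed
complex $d_1\times d_2$ matrices, with independent standard normal
coefficients, satisfies
\begin{equation}\label{eq:tropp}
  \EE\|Z\|_\infty\le\sqrt{2v\ln(d_1+d_2)},\qquad
  v=\max\{\|\EE ZZ^\dagger\|_\infty,\|\EE Z^\dagger Z\|_\infty\}.
\end{equation}

\begin{lemma}\label{lem:oneshot}
Let $\cT$ be a $D$-dimensional subspace of the input of $\cN$, with maximally
mixed state $\tau$. Let $P$ and $Q$ be projectors on $B$ and $E$, where $P$
has rank $b\ge1$, and suppose that
\[
  \Tr\{(P\otimes Q)V\tau V^\dagger\}\ge1-\varepsilon,\qquad
  P\cN(\tau)P\le\mu I,\qquad Q\cN^c(\tau)Q\le\mu I.
\]
Fix $M_0>0$, and let $\cC\subseteq\cT$ be a Haar-random subspace of dimension
$K$. With probability at least $1-4e^{-K}$,
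\begin{equation}\label{eq:oneshot}
  \ps(\cC,M)\le C_0\Big(\varepsilon+\frac KD+\frac{b\mu}{M_0}\ln(|B|+|E|)\Big)
  \qquad\text{for all }M\ge M_0.
\end{equation}
\end{lemma}

\begin{proof}
For $x\in\cT$, put $x'=(P\otimes Q)Vx$ and define
\[
  f_1(x)=\|Vx-x'\|,\qquad
  f_2(x)=\max\big\{\|(\Lambda^{1/2}\otimes I_E)x'\|:
  0\le\Lambda\le I,\ \Tr\Lambda\le b/M_0\big\}.
\]
Both functions are seminorms bounded by $\|x\|$, so they are $1$-Lipschitz.
Let $f_i^*$ be the maximum of $f_i$ on the unit sphere of $\cC$.

We first bound the success probability in terms of $f_1^*$ and $f_2^*$. Take
codewords $x_1,\dots,x_M\in\cC$ and a POVM $\{\Lambda_m\}$. The numbers
$t_m=\Tr\{P\Lambda_mP\}$ sum to $b$, and the operator
$P\Lambda_mP/(1+t_mM_0/b)$ is allowed in the definition of $f_2$. Hence
\[
  \|\Lambda_m^{1/2}Vx_m\|^2\le2f_1(x_m)^2+2\|\Lambda_m^{1/2}x_m'\|^2
  \le2(f_1^*)^2+2(1+t_mM_0/b)(f_2^*)^2.
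\]
Averaging over $m$ gives, for every $M\ge M_0$,
\begin{equation}\label{eq:ps-f}
  \ps(\cC,M)\le2(f_1^*)^2+4(f_2^*)^2.
\end{equation}

Next we bound the means of the seminorms for a uniformly random unit vector
$x\in\cT$. By hypothesis $\EE f_1^2\le\varepsilon$. Also,
$f_2(x)\le\sqrt{b/M_0}\,\|x'_B\|_\infty^{1/2}$. Let $y$ be a circularly
symmetric complex Gaussian vector with covariance $\tau$, and let $Z$ be the
vector $y'$ viewed as a $|B|\times|E|$ matrix. By (F1),
$\EE ZZ^\dagger\le P\cN(\tau)P$, and the transpose of $\EE Z^\dagger Z$ is at
most $Q\cN^c(\tau)Q$. So \eqref{eq:tropp} applies with $v\le\mu$. The
direction of $y$ is uniform and independent of its length, and
$\EE\|y\|\ge1/2$. Using (F2), we conclude that
\begin{equation}\label{eq:means}
  \EE f_1\le\sqrt\varepsilon,\qquad
  \EE f_2\le\sqrt{8\,(b\mu/M_0)\ln(|B|+|E|)}.
\end{equation}

Finally we pass from means to maxima. Write $\cC$ as the range of a
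Haar-random isometry $W:\mathbb{C}^K\to\cT$, and fix a $\frac12$-net of the
unit sphere of $\mathbb{C}^K$ with at most $5^{2K}$ points. Choose $t$ so
that $c_0Dt^2=(1+2\ln5)K$. By \eqref{eq:levy} and the union bound, with
probability at least $1-4e^{-K}$ we have $f_i(Wz)\le\EE f_i+t$ for $i=1,2$
and all $z$ in the net. In that event, the triangle inequality gives
$f_i^*\le\EE f_i+t+\frac12f_i^*$, that is, $f_i^*\le2(\EE f_i+t)$.
Substituting this and \eqref{eq:means} into \eqref{eq:ps-f} proves
\eqref{eq:oneshot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(a) By continuity, $J(R')^+<r$ for some $R'>R$. So there are a block length
$s$ and a state $\sigma$ on $A^{\otimes s}$ whose entropies per channel use
$h_A,h_B,h_E$, at the input and at the two outputs, satisfy
\[
  h_A>R,\qquad(h_B-h_E)^++2\delta<r
\]
for some $\delta>0$. Let $\sigma_n$ consist of $\lfloor n/s\rfloor$ copies of
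$\sigma$, with a fixed pure state on each remaining site. Let $P$ be the
spectral projector of $\cN^{\otimes n}(\sigma_n)$ for the interval
$[2^{-n(h_B+\delta)},2^{-n(h_B-\delta)}]$, and define $Q$ in the same way on
$E^n$ with $h_E$. By Hoeffding's inequality, there is $c_1>0$ such that, for
large $n$,
\[
  \Tr\{(P\otimes Q)V^{\otimes n}\sigma_n(V^\dagger)^{\otimes n}\}\ge1-2^{-c_1n}.
\]

For $\delta'>0$, let $\cT$ be the spectral subspace of $\sigma_n$ for
$[2^{-n(h_A+\delta')},2^{-n(h_A-\delta')}]$. For large $n$ it has weight at
least $1/2$. Its dimension is then $D\ge2^{n(h_A-\delta')-1}$, and its
maximally mixed state obeys $\tau\le2^{2n\delta'+1}\sigma_n$. We can
therefore apply Lemma~\ref{lem:oneshot} to $\cN^{\otimes n}$, with
$K=\lceil2^{nR}\rceil$, $M_0=2^{nr}$, and
\[
  \varepsilon=2^{1-n(c_1-2\delta')},\qquad
  b\le2^{n(h_B+\delta)},\qquad
  \mu=2^{1-n(\min\{h_B,h_E\}-\delta-2\delta')}.
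\]
With these values,
\[
  \frac KD\le4\cdot2^{-n(h_A-R-\delta')},\qquad
  \frac{b\mu}{M_0}\le2\cdot2^{-n(r-(h_B-h_E)^+-2\delta-2\delta')}.
\]
The constant $c_1$ does not depend on $\delta'$, and the logarithm in
\eqref{eq:oneshot} is $O(n)$. For small enough $\delta'$, all three terms in
\eqref{eq:oneshot} thus decay exponentially. Since $4e^{-K}<1$ for large $n$,
the required code exists.

(b) Use the same argument with $s=1$, $\sigma=\pi$, and $\cT=A^{\otimes n}$.
Now $\tau=\sigma_n$, $D=d^n$, and $h_B-h_E=J(\log d)$. The first and third
terms in \eqref{eq:oneshot} decay exponentially, and the second is $K/d^n$.

The statement about $F$ follows from Lemma~\ref{lem:FP}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rate zero is always achievable, so Theorem~\ref{thm:direct} gives
$\Qs(R)\ge J(R)^+$. Lemma~\ref{lem:FP} gives $\Cs(R)\ge\Qs(R)$.
Theorem~\ref{thm:converse} gives $\Cs(R)\le J(R)^+$, where for $R=\log d$ we
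take $K=\lceil d^n/n\rceil$.
\end{proof}

Since $J(\log d)=I_c(\pi,\cN)$, the case of full rate needs no
regularization.

\begin{corollary}\label{cor:hashing}
For every finite-dimensional channel,
$\Qs(\log d)=\Cs(\log d)=I_c(\pi,\cN)^+$. For a qubit Pauli channel with
error distribution $\mathbf q$, this is the hashing bound
$(1-H(\mathbf q))^+$.
\end{corollary}

Degenerate codes can beat the hashing bound \cite{DSS98}.
Theorem~\ref{thm:converse}(b) shows that almost all subspaces of dimension
$\lceil d^n/n\rceil$ contain no code that does so by a fixed margin in rate,
even with a small constant fidelity. The same restriction, which costs only
$\log n$ qubits of input, lowers the classical capacity of the erasure
channel from $(1-p)\log d$ to $(1-2p)^+\log d$.

\section{Conclusion}

The maximum of the coherent information gives the rate of the best quantum
code. We have shown that its minimum under an entropy constraint gives the
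rate of the best subcode of the worst code, and that in the worst code,
classical messages can be sent no faster than quantum ones. For the erasure
channel with $p\le1/2$, almost all codes above capacity contain reliable
subcodes at every rate below capacity, whereas the rate guaranteed in all
codes is \eqref{eq:intro}.

We have not evaluated $J$ in general. The depolarizing channel at
intermediate $R$ is a natural next case. Another question concerns the
largest $R$ with $J(R)\le0$, beyond which dimension alone forces a reliable
subcode of positive rate. By Lemma~\ref{lem:J}, this threshold lies between
the classical capacity $C(\cN^c)$ of the environment's channel and $g(0)$,
which is its entanglement-assisted classical capacity \cite{BSST02}. The
lower bound is attained for erasure channels with $p<1/2$ and for generalized
dephasing channels. We do not know which other channels attain it, nor the
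optimal exponents in Theorems~\ref{thm:direct} and~\ref{thm:converse}.

\appendix

\section{Single-letter formulas at high rates and for dephasing channels}

Here we show that the bound $J(R)\ge R-g(R)$ of Lemma~\ref{lem:J} determines
the subcode capacities in two further situations. Let $\sigma_*$ be a state
that maximizes $I(\sigma,\cN^c)$, and put $R_*=H(\sigma_*)$.

\begin{proposition}\label{prop:single}
For every finite-dimensional channel, $J(R)=R-g(R)$ when
$R_*\le R\le\log d$. If moreover $C(\cN^c)=g(0)$, then
$J(R)^+=(R-g(R))^+$ for all $0\le R\le\log d$.
\end{proposition}

\begin{proof}
Let $R\ge R_*$, and let $\sigma$ attain $g(R)$. Since
$H(\sigma)\ge R\ge H(\sigma_*)$, some state $\sigma'$ on the segment from
$\sigma$ to $\sigma_*$ has entropy exactly $R$. Concavity gives
$I(\sigma',\cN^c)\ge g(R)$, so $J(R)\le I_c(\sigma',\cN)\le R-g(R)$.

Now assume $C(\cN^c)=g(0)$ and let $R<R_*$. Then $g(R)=g(R_*)=g(0)$. If
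$R\le g(0)$, Lemma~\ref{lem:J}(iii) gives $J(R)\le0$. Otherwise, convexity
together with $J(g(0))\le0$ and $J(R_*)=R_*-g(0)$ gives $J(R)\le R-g(0)$.
\end{proof}

A generalized dephasing channel has a Stinespring isometry of the form
$V\ket x=\ket x\ket{e_x}$, where $\{\ket x\}$ is an orthonormal basis and the
$e_x$ are unit vectors. For a probability distribution $q$, put
$\chi(q)=H(\sum_xq(x)\ket{e_x}\bra{e_x})$.

\begin{corollary}
For a generalized dephasing channel and $0<R\le\log d$,
\[
  \Qs(R)=\Cs(R)=\Big(R-\max_{q:\,H(q)\ge R}\chi(q)\Big)^+.
\]
For the qubit channel that flips the phase with probability $p$, this equals
$(R-h(p))^+$.
\end{corollary}

\begin{proof}
Let $q$ be the diagonal of a state $\sigma$. Then $H(q)\ge H(\sigma)$ and
$H(\cN^c(\sigma))=\chi(q)$. The channel is unital, so
$H(\cN(\sigma))\ge H(\sigma)$. Hence $I(\sigma,\cN^c)\le\chi(q)$, with
equality when $\sigma$ is diagonal. It follows that
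$g(R)=\max\{\chi(q):H(q)\ge R\}$. Coding with the pure states $e_x$ achieves
the rate $\chi(q)$ \cite{HJSWW96}, so $C(\cN^c)\ge g(0)$. The reverse
inequality holds because $g(0)$ is the entanglement-assisted capacity.
Proposition~\ref{prop:single} and Theorem~\ref{thm:main} now give the
formula. For the phase-flip channel, symmetry and concavity show that the
uniform distribution maximizes $\chi$, with value $h(p)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC97} C.~Adami and N.~J. Cerf. Von Neumann capacity of noisy quantum
channels. \emph{Phys. Rev. A} 56:3470, 1997.

\bibitem{AD76} R.~Ahlswede and G.~Dueck. Every bad code has a good subcode: a
local converse to the coding theorem. \emph{Z. Wahrsch. Verw. Gebiete}
34:179, 1976.

\bibitem{AS17} G.~Aubrun and S.~J. Szarek. \emph{Alice and Bob Meet Banach}.
American Mathematical Society, 2017.

\bibitem{ASW10} G.~Aubrun, S.~Szarek, and E.~Werner. Nonadditivity of R\'enyi
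entropy and Dvoretzky's theorem. \emph{J. Math. Phys.} 51:022102, 2010.

\bibitem{BT26} S.~Beigi and M.~Tomamichel. Strong converses for quantum
channel capacities from blowing-up lemmata. arXiv:2609.11771, 2026.

\bibitem{BDS97} C.~H. Bennett, D.~P. DiVincenzo, and J.~A. Smolin. Capacities
of quantum erasure channels. \emph{Phys. Rev. Lett.} 78:3217, 1997.

\bibitem{BSST02} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V.
Thapliyal. Entanglement-assisted capacity of a quantum channel and the
reverse Shannon theorem. \emph{IEEE Trans. Inf. Theory} 48:2637, 2002.

\bibitem{BCWZ99} H.~Buhrman, R.~Cleve, R.~de~Wolf, and C.~Zalka. Bounds for
small-error and zero-error quantum algorithms. In \emph{Proc. 40th FOCS},
1999.

\bibitem{CT26} H.-C. Cheng and M.~Tomamichel. No information transmission
through quantum channels above capacity. arXiv:2609.08998, 2026.

\bibitem{D05} I.~Devetak. The private classical capacity and quantum capacity
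of a quantum channel. \emph{IEEE Trans. Inf. Theory} 51:44, 2005.

\bibitem{DSS98} D.~P. DiVincenzo, P.~W. Shor, and J.~A. Smolin.
Quantum-channel capacity of very noisy channels. \emph{Phys. Rev. A} 57:830,
1998.

\bibitem{DBWR14} F.~Dupuis, M.~Berta, J.~Wullschleger, and R.~Renner.
One-shot decoupling. \emph{Commun. Math. Phys.} 328:251, 2014.
arXiv:1012.6044.

\bibitem{HJSWW96} P.~Hausladen, R.~Jozsa, B.~Schumacher, M.~Westmoreland, and
W.~K. Wootters. Classical information capacity of a quantum channel.
\emph{Phys. Rev. A} 54:1869, 1996.

\bibitem{HLW06} P.~Hayden, D.~W. Leung, and A.~Winter. Aspects of generic
entanglement. \emph{Commun. Math. Phys.} 265:95, 2006.

\bibitem{KLS96} J.~Kahn, N.~Linial, and A.~Samorodnitsky.
Inclusion-exclusion: exact and approximate. \emph{Combinatorica} 16:465,
1996.

\bibitem{K07} R.~Klesse. Approximate quantum error correction, random codes,
and quantum channel capacity. \emph{Phys. Rev. A} 75:062315, 2007.

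\bibitem{KLV00} E.~Knill, R.~Laflamme, and L.~Viola. Theory of quantum error
correction for general noise. \emph{Phys. Rev. Lett.} 84:2525, 2000.

\bibitem{KBKBW26} T.~V. Kondra, R.~Brinster, H.~Kampermann, D.~Bru{\ss}, and
N.~Wyderka. Sharp quantum capacity thresholds: exponential strong converses
for degradable and antidegradable channels. arXiv:2608.01308, 2026.

\bibitem{KM77} J.~K\"orner and K.~Marton. Images of a set via two channels
and their role in multi-user communication. \emph{IEEE Trans. Inf. Theory}
23:751, 1977.

\bibitem{L97} S.~Lloyd. Capacity of the noisy quantum channel. \emph{Phys.
Rev. A} 55:1613, 1997.

\bibitem{MW14} C.~Morgan and A.~Winter. ``Pretty strong'' converse for the
quantum capacity of degradable channels. \emph{IEEE Trans. Inf. Theory}
60:317, 2014.

\bibitem{S02} P.~W. Shor. The quantum channel capacity and coherent
information. Lecture notes, MSRI Workshop on Quantum Computation, 2002.

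\bibitem{T15} J.~A. Tropp. An introduction to matrix concentration
inequalities. \emph{Found. Trends Mach. Learn.} 8:1, 2015.

\bibitem{WW14} M.~M. Wilde and A.~Winter. Strong converse for the quantum
capacity of the erasure channel for almost all codes. In \emph{Proc. 9th
TQC}, 2014. arXiv:1402.3626.

\bibitem{W99} A.~Winter. Coding theorem and strong converse for quantum
channels. \emph{IEEE Trans. Inf. Theory} 45:2481, 1999.

\end{thebibliography}

\end{document}
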